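\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}

\title{Exact Consistency Conditions and Convergence Rates\\ for the Partitioned Sample-Spacing Entropy Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when, and how fast, the partitioned sample-spacing (PSS) estimator of joint entropy converges. Assume only that $X$ and its integer part have finite entropy. Then the error of PSS equals the total correlation left inside the cells, up to a term that vanishes almost surely and in $L^1$, uniformly over admissible, well-populated grids. This gives necessary and sufficient conditions for consistency under data-driven tuning. It also shows that the rule $\ell^d=o(n)$ fails for the multivariate Cauchy law, and how to repair it. In one dimension, Vasicek's estimator with window $\sqrt n$ is strongly consistent at a density of finite entropy if and only if $\E\log^2(1+|X|)<\infty$. For smooth densities, including Gaussians, we compute the two leading error terms with their constants. They have opposite signs and balance at the rate $n^{-4/(d+8)}$, which identifies the optimal number of partitions.
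\end{abstract}

\section{Introduction}

The differential entropy $H(f)=-\int f\log f$ underlies mutual information, total correlation and many other measures of dependence. Little is usually known about $f$, and smoothing parameters are chosen from the data. One therefore wants guarantees that ask little of the density and hold for all reasonable parameter values at once.

For some estimators the first aim has been reached. \citet{GvdM} proved that a truncated histogram estimator is strongly consistent when $X$ and its integer part $\lfloor X\rfloor$ have finite entropy. For the Kozachenko--Leonenko estimator and finite $H(f)$, \citet{DG} proved strong consistency under bounded support, and showed that $L^1$ consistency is equivalent to $\E\log(1+\|X\|)<\infty$. As for the second aim, \citet{BE} obtained uniformity in the bandwidth for kernel estimators of regular densities. Efficiency and minimax rates under smoothness are treated by \citet{BSY} and \citet{HJWW}.

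Spacing estimators go back to \citet{Vasicek}, and strong laws in one dimension were given by \citet{BvZ}, \citet{vanEs} and \citet{Ekstrom}. \citet{HPO} carried the method to $\R^d$. Their PSS estimator cuts the sample range on each axis into $\ell$ pieces and multiplies univariate spacing estimates inside each cell. Their main result, Theorem~11, asserts almost sure and $L^1$ consistency when $\E|\log f(X)|^{1+\delta}<\infty$ and $\ell^d=o(n)$. The proof also uses that $f$ is continuous and positive and that the cells shrink. They leave convergence rates and the optimal $\ell$ open.

This paper improves that theorem in three ways. First, we remove continuity and positivity, take $\delta=0$, and obtain convergence uniformly in $\ell$, even when the cells do not shrink (Theorem~\ref{thm:main}, Corollary~\ref{cor:tuning}). Second, we replace $\ell^d=o(n)$, which is in general neither sufficient nor necessary, by an exact criterion (Theorem~\ref{thm:iff}). Third, we find the leading terms of the error and the optimal $\ell$ (Theorem~\ref{thm:rate}, Corollary~\ref{cor:opt}). All results allow for the dependence of the grid on the sample range.

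Several ideas are borrowed. The condition on $\lfloor X\rfloor$ is that of \citet{GvdM}. Controlling data-dependent partitions by counting follows \citet{LN}, and the use of Markov's inequality on a likelihood ratio follows \citet{Barron}. The mean of Vasicek's estimator under a uniform law is classical and was used for bias correction by \citet{WG}.

\section{Preliminary}

\subsection{The PSS Estimator}

Let $X,X_1,X_2,\dots$ be i.i.d.\ with law $P$ and density $f$ on $\R^d$, and let $P_n$ be the empirical law, $n\ge2$. Coordinates are written $X^{(j)}$ and $X_{vj}$. We discard the null event that two observations share a coordinate value. The letter $c$ denotes constants that may change from line to line.

Let $R_{n,j}$ be the sample range on axis $j$. Given $\ell=(\ell_1,\dots,\ell_d)\in\mathbb N^d$, cut this range into $\ell_j$ intervals of width $h_j=R_{n,j}/\ell_j$, and continue the cuts periodically along the axis. Each cut point belongs to the interval on its right, except for the sample maximum, which belongs to the one on its left. Products of these intervals are the \emph{cells} of the grid. \citet{HPO} take all $\ell_j$ equal; we call this a \emph{common} $\ell$.

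Consider a cell $C$ with $N=N_C\ge2$ observations and put $m=\lfloor\sqrt N+1/2\rfloor$. Let $x_1<\dots<x_N$ be their $j$th coordinates, with $x_i=x_1$ for $i<1$ and $x_i=x_N$ for $i>N$. The observation $X_v$ of rank $r$ receives the \emph{window} $I_{vj}=[x_{a-m},x_{a+m}]$. We treat two choices of the index $a$.
\begin{itemize}
\item The \emph{sub-grid rule} of \citet{HPO} sets $\xi_i=(x_{i-m}+\dots+x_{i+m-1})/(2m)$ and $a=\#\{1\le i\le N:\xi_i<x_r\}$.
\item The \emph{rank rule} of \citet{Vasicek} sets $a=r$.
\end{itemize}
The estimator is
\[
\hat H_{n,\ell}=-\frac1n\sum_{v=1}^n\log\hat f_v,\qquad
\hat f_v=\frac Nn\prod_{j=1}^d\frac{2m}{N|I_{vj}|}.
\]
Here and in similar sums, $N$ and $m$ refer to the cell of $X_v$. As in the original algorithm, an observation is \emph{skipped} if it is alone in its cell or has a window of length zero; we then set $\hat f_v=1$. This can happen only if $N\le2$.

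Since $x_{i-m}\le\xi_i\le x_{i+m-1}$, both rules satisfy $|a-r|\le m$, so
\begin{equation}\label{eq:window}
x_r\in I_{vj}\subset[x_{r-2m},x_{r+2m}].
\end{equation}
Call $(x_i,x_{i+1})$, $1\le i<N$, a \emph{gap}. By \eqref{eq:window}, a gap lies in the windows of at most $4m$ observations of its cell. Every window contains at least $m$ of the points $x_1,\dots,x_N$, and hence at least $m/2$ gaps if its length is positive. Also $m\le\sqrt{2N}$.

\subsection{Occupancy and Within-Cell Total Correlation}

Two numbers attached to a grid will govern the estimator. The first is the \emph{occupancy}
\[
\nu_{n,\ell}=n\prod_{j=1}^d\bar h_j,\qquad \bar h_j=\min(h_j,1).
\]
For the second, let $f_{C,j}$ be the density of $X^{(j)}$ given $X\in C$, and define
\[
q(x)=P(C)\prod_{j=1}^df_{C,j}(x_j)\quad(x\in C),\qquad
T_{n,\ell}=\int f\log\frac fq\ \ge0 .
\]
Thus $q$ is a density, and $T_{n,\ell}$ is the total correlation of $X$ given its cell. We often drop the subscripts.

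Our basic assumption is
\begin{equation}\tag{A}
\E|\log f(X)|<\infty,\qquad \lfloor X\rfloor\text{ has finite Shannon entropy}.
\end{equation}
The second part follows from $\E\log(1+\|X\|)<\infty$, by Gibbs' inequality with weights proportional to $(1+\|z\|)^{-d-1}$. A grid, or its parameter $\ell$, is \emph{admissible} if $h_j\le1$ for every $j$ with $\E\log^2(1+|X^{(j)}|)=\infty$. In particular, every grid is admissible when $\E\log^2(1+\|X\|)<\infty$.

\section{Exact Conditions for Consistency}

\subsection{A Uniform Limit Theorem}

We treat bounded and large values of $\log\hat f_v$ separately. Let $\tau_K(z)=\max(-K,\min(z,K))$, and let an empty supremum be zero. The bounded part needs no assumption.

\begin{lemma}\label{lem:bounded}
For every density $f$ and every $K>0$, almost surely,
\[
\lim_{\lambda\to\infty}\limsup_{n\to\infty}\ \sup_{\ell:\ \nu_{n,\ell}\ge\lambda}
\Big|\frac1n\sum_{v=1}^n\tau_K(\log\hat f_v)-\int f\,\tau_K(\log q)\Big|=0 .
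\]
\end{lemma}

The proof is in Appendix~\ref{app:bounded}. The large values can be controlled however sparsely the cells are populated.

\begin{lemma}\label{lem:tails}
Assume {\rm(A)} and let $\eta>0$. There are a number $K$ and random variables $\eta_n$, converging almost surely and in $L^1$ to a constant at most $\eta$, such that every admissible grid satisfies
\[
\frac1n\sum_{v=1}^n(|\log\hat f_v|-K)^+\le\eta_n,\qquad \int f\,(|\log q|-K)^+\le\eta .
\]
\end{lemma}

Together the two lemmas give our main result.

\begin{theorem}[Uniform limit of the PSS estimator]\label{thm:main}
Assume {\rm(A)}. Almost surely,
\[
\lim_{\lambda\to\infty}\limsup_{n\to\infty}\ \sup_{\substack{\ell\ \mathrm{admissible}\\ \nu_{n,\ell}\ge\lambda}}
\big|\hat H_{n,\ell}-H(f)-T_{n,\ell}\big|=0 .
\]
Moreover, let $\ell(n)$ be any admissible choice, possibly data-dependent. Then $\hat H_{n,\ell(n)}-H(f)-T_{n,\ell(n)}$ tends to zero almost surely if $\nu_{n,\ell(n)}\to\infty$ almost surely, and in $L^1$ if $\nu_{n,\ell(n)}\to\infty$ in probability.
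\end{theorem}

Lemma~\ref{lem:tails} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:tails}. It remains to decide when $T\to0$. Say that coordinates $i\ne j$ \emph{interact} if, on some nonempty open set, $f$ is positive and $C^2$ with $\partial_{ij}\log f\ne0$.

\begin{proposition}\label{prop:T}
Assume {\rm(A)}.
\begin{enumerate}
\item[(a)] For each $\eta>0$ there is $\delta>0$ such that $T\le\eta$ for every admissible grid in which at most one width exceeds $\delta$.
\item[(b)] If $i$ and $j$ interact and $\delta>0$, then $T$ is bounded away from zero over all grids with $h_i,h_j\ge\delta$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:T}. Unlike a histogram, PSS may therefore leave one axis unpartitioned.

\begin{corollary}\label{cor:tuning}
In each of the following cases, $\hat H_{n,\ell(n)}\to H(f)$ almost surely and in $L^1$.
\begin{enumerate}
\item[(a)] $\E|\log f(X)|<\infty$, the common $\ell(n)$ satisfies $\ell(n)^d=o(n)$, and $\max_jh_j\to0$ almost surely.
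\item[(b)] {\rm(A)} holds and $\ell_j(n)=\lceil R_{n,j}/\delta_n\rceil$, where $1\ge\delta_n\to0$ and $n\delta_n^d\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $R_{n,j}\le n^{1/d}$ eventually, so the second Borel--Cantelli lemma gives $\E\|X\|^d<\infty$. Hence (A) holds and all grids are admissible. Also $\nu\ge n\ell(n)^{-d}\prod_j\min(R_{2,j},1)\to\infty$. In (b), $h_j\le\delta_n$ always and $h_j\ge\delta_n/2$ eventually. In both cases $T\to0$ almost surely by Proposition~\ref{prop:T}(a), and $T$ is bounded by Lemma~\ref{lem:tails}. Apply Theorem~\ref{thm:main}.
\end{proof}

Part (a) is Theorem~11 of \citet{HPO}, with the shrinking of the cells made explicit and with finite entropy as the only other assumption on $f$. Part (b) covers arbitrarily heavy tails within (A). Applied to $X$, $Y$ and $(X,Y)$, it gives a consistent estimator of mutual information whenever all three satisfy (A).

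\subsection{Necessity}

A skipped observation contributes $0$ whatever the unit of measurement, so in one particular unit the resulting error could cancel another by accident. We exclude this by asking for consistency in two units. Let $\hat H'_{n,\ell}$ be the estimator computed from $2X_1,\dots,2X_n$. Its target is $H(f)+d\log2$.

\begin{theorem}[Characterization of consistency]\label{thm:iff}
Assume {\rm(A)} and let $\ell(n)$ be admissible, possibly data-dependent. The following events coincide up to a null set:
\begin{enumerate}
\item[(i)] $\hat H_{n,\ell(n)}\to H(f)$ and $\hat H'_{n,\ell(n)}\to H(f)+d\log 2$;
\item[(ii)] $\nu_{n,\ell(n)}\to\infty$ and $T_{n,\ell(n)}\to0$.
\end{enumerate}
If $d\ge2$ and every pair of coordinates interacts, then $T_{n,\ell(n)}\to0$ if and only if the second largest of $h_1,\dots,h_d$ tends to zero.
\end{theorem}

The proof is in Appendix~\ref{app:iff}. For bounded support and a common $\ell$, the condition $\nu\to\infty$ is equivalent to $\ell^d=o(n)$. For unbounded support the two can be far apart.

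\paragraph{Example.}
Let $d\ge2$ and $f(x)\propto(1+\|x\|^2)^{-(d+1)/2}$. This Cauchy density is bounded, positive and smooth, and $\log f(X)$ has all moments. All grids are admissible and all pairs interact. By Borel--Cantelli, $n/\log^2n\le R_{n,j}\le n\log^2n$ eventually. For \emph{every} common $\ell(n)$ with $\ell(n)^d=o(n)$, all widths therefore diverge, and Theorem~\ref{thm:main} and Proposition~\ref{prop:T}(b) give
\[
\liminf_{n\to\infty}\hat H_{n,\ell(n)}>H(f)\quad\text{almost surely}.
\]
So the stated hypotheses of Theorem~11 of \citet{HPO} do not suffice by themselves. On the other hand, $\ell(n)=\lceil n^{1+1/(2d)}\rceil$ gives $h_j\to0$ and $\nu\to\infty$, and is consistent.

\subsection{Univariate Case}

For $d=1$ and $\ell=1$, the rank rule gives Vasicek's estimator
\[
V_n=\frac1n\sum_{r=1}^n\log\frac{n(x_{r+m}-x_{r-m})}{2m},\qquad m=\lfloor\sqrt n+1/2\rfloor .
\]
Here the moment that defines admissibility is exactly what is needed.

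\begin{proposition}\label{prop:vasicek}
Let $d=1$ and $\E|\log f(X)|<\infty$. If $\E\log^2(1+|X|)<\infty$, then $V_n\to H(f)$ almost surely and in $L^1$. Otherwise $\limsup_nV_n=\infty$ almost surely.
\end{proposition}

The proof is in Appendix~\ref{app:vasicek}.

\section{Convergence Rate and Choice of the Partition}

\subsection{The Error in One Cell}

Put $\kappa=1$ for the sub-grid rule and $\kappa=\frac94-2\log2\approx0.864$ for the rank rule. The next lemma says that the total error made along one axis of a small cell is, to first order, the deterministic quantity $-\kappa\sqrt N$.

\begin{lemma}\label{lem:cell}
Let $g$ be a density on $[0,1]$ such that $\log g$ is $\varepsilon$-Lipschitz. Take $N\ge3$ independent points with density $g$, except that one of them may instead be fixed at $0$ or at $1$. Let $x_r$ be the order statistics, $I_r$ their windows, and
\[
D=\sum_{r=1}^N\log\frac{N|I_r|\,g(x_r)}{2m}.
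\]
Then $\E|D+\kappa\sqrt N|\le ce^{c\varepsilon}(N^{1/4}+\varepsilon N^{1/2})$ for an absolute constant $c$.
\end{lemma}

The proof is in Appendix~\ref{app:cell}.

\subsection{Expansion of the Joint Entropy Estimator}

We now impose smoothness.
\begin{quote}
(S) The density vanishes outside a product $\Omega$ of closed intervals, bounded or not. On $\Omega$, $\log f$ is $C^2$ with bounded second derivatives, and $f(x)\le c_1e^{-c_2\|x\|}$ for some $c_1,c_2>0$.
\end{quote}
This covers nondegenerate Gaussians and positive $C^2$ densities on a closed cube. Write $h_*=\max_jh_j$ and $s^2=\sum_{i<j}h_i^2h_j^2$.

\begin{theorem}[Leading terms of the error]\label{thm:rate}
Assume {\rm(S)}. Let $\ell(n)$ be deterministic or a function of the coordinatewise minima and maxima, with $h_*\to0$ and $\nu\to\infty$ in probability. Then
\[
\hat H_{n,\ell(n)}-H(f)=\frac1{288}\sum_{i<j}h_i^2h_j^2\,\E\big[(\partial_{ij}\log f(X))^2\big]
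-\frac{\kappa d\int\sqrt f}{\sqrt{nh_1\cdots h_d}}+o_P\big(s^2+\nu^{-1/2}\big).
\]
The corrected estimator $\tilde H_n=\hat H_{n,\ell(n)}+\frac{\kappa d}{n}\sum_C\sqrt{N_C}$ satisfies
\[
\tilde H_n-H(f)=O_P\big(s^2+h_*\nu^{-1/2}+\nu^{-3/4}\log\nu+n^{-1/2}\big).
\]
In particular, its error is $O_P(n^{-4/(d+6)}+n^{-1/2})$ when all $h_j\asymp n^{-1/(d+6)}$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The approximation error is of fourth order in the width, whereas that of a histogram is of second order. The reason is that a product of marginals reproduces the additive part of $\log f$ exactly, so only mixed derivatives matter.

\subsection{The Optimal Number of Partitions}

Let
\[
A_f=\frac1{288}\sum_{i<j}\E\big[(\partial_{ij}\log f(X))^2\big],\qquad B_f=\kappa d\int\sqrt f .
\]
Under (S), $A_f>0$ unless the coordinates are independent. Substitution in Theorem~\ref{thm:rate} gives the following.

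\begin{corollary}\label{cor:opt}
Assume {\rm(S)} and $A_f>0$, and suppose $R_{n,j}/r_n\to1$ in probability for all $j$ and some numbers $r_n$. Let the common $\ell(n)=t_nr_nn^{1/(d+8)}$ be deterministic, with $\ell(n)/r_n\to\infty$ and $(\ell(n)/r_n)^d=o(n)$. If $t_n\to t\in[0,\infty]$, then
\[
n^{4/(d+8)}\big(\hat H_{n,\ell(n)}-H(f)\big)\longrightarrow A_ft^{-4}-B_ft^{d/2}\quad\text{in probability}.
\]
The limit is infinite for $t=0$ and $t=\infty$, and it vanishes only at $t=(A_f/B_f)^{2/(d+8)}$.
\end{corollary}

On the unit cube, $r_n=1$. For a Gaussian vector with unit variances and correlation matrix $\Sigma$,
\[
r_n=\sqrt{8\log n},\qquad A_f=\frac1{288}\sum_{i<j}(\Sigma^{-1})_{ij}^2,\qquad B_f=\kappa d\,(8\pi)^{d/4}(\det\Sigma)^{1/4}.
\]

\section{Discussion}

Consistency of PSS depends on two things: the occupancy must diverge, and the dependence inside the cells must vanish. Smoothness plays no part. Since both conditions concern the widths, it is safer to choose the widths and derive $\ell$ from them, as in Corollary~\ref{cor:tuning}(b).

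For smooth densities the two leading errors have opposite signs. Tuning $\ell$ against the true entropy, as in simulation studies, can exploit their cancellation. A value of $\ell$ that is off by a constant factor has error of exact order $n^{-4/(d+8)}$. The correction in Theorem~\ref{thm:rate} improves this order without any knowledge of $f$. These are rates of particular estimators, and we do not claim that they are minimax. We have not determined the size of the error at the cancellation point, nor whether likelihood cross-validation selects grids that satisfy Theorem~\ref{thm:iff}(ii).

\appendix

\section{Proof of Lemma~\ref{lem:bounded}}\label{app:bounded}

Fix $0<\epsilon<1/4$. In this proof $c$ depends only on $d$. Choose a cube $Q=[-M,M]^d$ with $P(Q^c)<\epsilon$. Choose a step function $g\ge0$ with $\int|f-g|\le\epsilon^2$; it has $L$ break points on each axis and is constant on the open boxes between them. Let $G$ be the measure with density $g$.

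\paragraph{Replacing $f$ by $g$.}
Let $\varphi_{C,j}(t)$ and $\gamma_{C,j}(t)$ be the integrals of $f$ and $g$ over the section $\{x\in C:x_j=t\}$; for $d=1$ they are $f(t)$ and $g(t)$. On $C$ we have $q(x)=P(C)^{1-d}\prod_j\varphi_{C,j}(x_j)$. Define $q^g(x)=G(C)^{1-d}\prod_j\gamma_{C,j}(x_j)$, with $q^g=0$ if $G(C)=0$. Both $\sum_C|P(C)-G(C)|$ and $\sum_C\int|\varphi_{C,j}-\gamma_{C,j}|$ are at most $\epsilon^2$. By Markov's inequality, each ratio $G(C)/P(C)$ or $\gamma_{C,j}/\varphi_{C,j}$ is within $\epsilon$ of $1$ outside a set of $P$-measure at most $\epsilon$. Hence, for every grid,
\begin{equation}\label{eq:qg}
P\{x:|\log q^g(x)-\log q(x)|>c\epsilon\}\le c\epsilon .
\end{equation}

On each axis, mark every break point and the nearest cut point on either side of it. An open interval between successive marks contains no break point. It either lies in one grid interval or, up to endpoints, is a union of whole grid intervals. In both cases $q^g$ is constant in that coordinate there. So, off $3dL$ hyperplanes, $q^g$ is constant on each of at most $(3L+1)^d$ boxes. The Glivenko--Cantelli theorem for boxes gives
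\begin{equation}\label{eq:GC}
\sup_{\ell}\Big|\int\tau_K(\log q^g)\,d(P_n-P)\Big|\to0\quad\text{almost surely}.
\end{equation}

\paragraph{A uniform bound for slabs.}
A \emph{$j$-slab} is a set $\{x\in C:x_j\in I\}$, where $I$ is an interval and $C$ is a cell meeting $Q$. Let $0<\alpha<1/4$. Let $\Phi_n$ be the supremum of $\sum_S|P_n(S)-P(S)|$ over all $j$, all grids with arbitrary offsets and widths at least $1/n$, and all families of at most $\alpha n$ disjoint $j$-slabs of one grid. Separating positive and negative terms gives $\Phi_n\le2\sup_{U\in\mathcal U_n}|P_n(U)-P(U)|$, where $\mathcal U_n$ is the class of unions of such families.

We count the subsets that $\mathcal U_n$ cuts out of $n$ given points. On axis $i$, the relevant cut points are $o_i+kh_i$ with $0\le o_i<h_i$ and $|k|\le Mn+2$. The positions of the points relative to them are determined by the signs of $O(n^2)$ affine functions of $(o_i,h_i)$, which have $O(n^4)$ sign patterns. There are $O(n)$ choices for the cut point assigned to its left. Thus there are polynomially many allocations of the points to the relevant cells. Given an allocation, list the points cell by cell, and within a cell by their $j$th coordinate. A set in $\mathcal U_n$ selects at most $\alpha n$ runs of this list. The number of subsets is therefore at most
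\[
\mathcal S_n=n^{O(1)}\sum_{k\le2\alpha n}\binom{n+1}{k}\le n^{O(1)}e^{(n+1)\mathsf h(2\alpha)},
\]
where $\mathsf h$ is the binary entropy function. The Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{DGL} states that
\[
\Prob\Big\{\sup_{U\in\mathcal U_n}|P_n(U)-P(U)|>t\Big\}\le8\mathcal S_ne^{-nt^2/32}.
\]
By Borel--Cantelli, we can fix $\alpha\le\epsilon/(L+1)$ so small that $\Phi_n\le\epsilon^2$ eventually, almost surely.

\paragraph{Most observations have $\hat f_v\approx q^g(X_v)$.}
Take $n$ with $\Phi_n\le\epsilon^2$ and $P_n(Q^c)\le\epsilon$, and a grid with $\nu\ge1$. Its widths are at least $1/n$. Call a cell \emph{large} if it meets $Q$ and $N\ge4/\alpha^2$. In a large cell, $1/\alpha\le m\le\alpha N$. At most $(2M+2)^dn/\nu$ cells meet $Q$, so the fraction of observations outside large cells is at most
\begin{equation}\label{eq:small}
\epsilon+4\alpha^{-2}(2M+2)^d/\nu .
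\end{equation}
Discard these observations. For each $j$, also discard those in large cells whose rank is at most $2m$ or exceeds $N-2m$, and those whose window contains a break point. By \eqref{eq:window} there are at most $4m+(4m+1)L\le5\epsilon N$ of them per cell.

Call a slab $S$ \emph{bad} if $|P_n(S)-G(S)|>\epsilon P_n(S)$. For $X_v$ in a large cell $C$, put $S_{vj}=\{x\in C:x_j\in I_{vj}\}$. This slab contains $X_v$ and at least $1/\alpha$ observations in all. A minimal subcover of a finite union of intervals splits into two families of disjoint intervals. Applying this in each cell, we cover the union of the bad $S_{vj}$ by two families of disjoint bad slabs, each with at most $\alpha n$ members. So the fraction of $v$ with $S_{vj}$ bad is at most $2(\Phi_n+\epsilon^2)/\epsilon\le4\epsilon$. Large cells are themselves disjoint slabs, so the bad ones hold a fraction at most $2\epsilon$. Discard all these observations too.

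A remaining observation has $P_n(S_{vj})=(2m+1)/n$ and $G(S_{vj})=|I_{vj}|\gamma_{C,j}(X_{vj})$. Hence
\[
\frac{\hat f_v}{q^g(X_v)}=\Big(\frac{G(C)}{P_n(C)}\Big)^{d-1}\prod_{j=1}^d\frac{2m}{2m+1}\,\frac{P_n(S_{vj})}{G(S_{vj})},
\]
and the logarithm of this ratio is at most $c\epsilon$ in absolute value. With \eqref{eq:qg}, \eqref{eq:GC} and \eqref{eq:small}, the double limit in the lemma is at most $c(1+K)\epsilon$. Let $\epsilon\to0$ along a sequence. \qed

\section{Proofs of Lemma~\ref{lem:tails} and Theorem~\ref{thm:main}}\label{app:tails}

Skipped observations contribute nothing, so sums involving $\hat f_v$ or $I_{vj}$ run over the others. Let $z_v$ be an array depending on the sample and on $\ell$. Call it \emph{tame} if, for every $\eta>0$, there are $K$ and $\eta_n$ as in the lemma with $n^{-1}\sum_v(z_v-K)^+\le\eta_n$ for all admissible $\ell$. Sums, positive parts, positive multiples and minorants of tame arrays are tame. An array $z_v=\psi(X_v)$ with $\E|\psi(X)|<\infty$ is tame by the law of large numbers. An array with $n^{-1}\sum_ve^{z_v}\le c$ is tame because $(z-K)^+\le e^{z-K}$. We must show that $-\log\hat f_v$ and $\log\hat f_v$ are tame.

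Let $\pi(x)=\Prob\{\lfloor X\rfloor=\lfloor x\rfloor\}$. This is a density, it and all its marginals are bounded by $1$, and $\E|\log\pi(X)|<\infty$ by (A). A unit cube meets at most $3^d/\prod_j\bar h_j$ cells. Therefore
\begin{equation}\label{eq:pi}
\frac1n\sum_v\frac{\nu\,\pi(X_v)}{N}\le\prod_j\bar h_j\sum_C\sup_C\pi\le3^d ,
\end{equation}
and $\log(\nu/N)$ is tame.

\paragraph{Tameness of $-\log\hat f_v$.}
We have
\[
-\log\hat f_v=\log\frac\nu N+\sum_j\log\frac{N|I_{vj}|}{2m\bar h_j}.
\]
If $h_j\le1$, then $\sum_{X_v\in C}|I_{vj}|\le4m\bar h_j$, so the exponential of the $j$th term has average at most $2$.

Suppose $h_j>1$. By admissibility, $Y_v=\log(1+|X_{vj}|)$ is square integrable. Let $W$ be the law with density $w(t)=\frac12(1+|t|)^{-2}$, and let $Y_v^*$ be the maximum of $\log(1+|t|)$ over $I_{vj}$. Then
\[
\log\frac{N|I_{vj}|}{2m}\le\log\frac{NW(I_{vj})}{2m}+\log2+2Y_v^* .
\]
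The exponential of the first term on the right again has average at most $2$. Within a cell put $y_i=(\log(1+|x_i|)-K)^+$. By \eqref{eq:window} and $m\le\sqrt{2N}$,
\[
\sum_{X_v\in C}(Y_v^*-K)^+\le\sum_{r=1}^N(y_{r-2m}+y_{r+2m})\le2\sum_{i=1}^Ny_i+2m(y_1+y_N)\le6\sqrt N\Big(\sum_{i=1}^Ny_i^2\Big)^{1/2}.
\]
The Cauchy--Schwarz inequality over cells gives
\[
\frac1n\sum_v(Y_v^*-K)^+\le6\Big(\frac1n\sum_{v=1}^n\{(Y_v-K)^+\}^2\Big)^{1/2}.
\]
The right side converges almost surely and in $L^1$ to a constant that is small for large $K$. Hence $-\log\hat f_v$ is tame.

\paragraph{Tameness of $\log\hat f_v$.}
Let $\mathcal D_n$ be the set of $b\in\{1,\frac12,\frac14,\dots\}^d$ with $\beta:=n\prod_jb_j\ge1$. It has at most $(1+\log_2n)^d$ elements. For every grid there is $b\in\mathcal D_n$ with
\begin{equation}\label{eq:dyadic}
b_j\ge\bar h_j\ \text{ for all }j,\qquad \beta\le2^d\max(\nu,1).
\end{equation}
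Indeed, round each $\bar h_j$ up to a power of $2$, and then, if necessary, double entries smaller than $1$ one at a time until $\beta\ge1$. Write $x\sim x'$ if $|x_i-x_i'|\le b_i$ for all $i$ with $b_i<1$. Any two points of the same cell are related in this way. Now
\begin{equation}\label{eq:factor}
\hat f_v=\Big(\frac\beta N\Big)^{d-1}\prod_j\frac{2mb_j}{\beta|I_{vj}|},
\end{equation}
and $\log(\beta/N)\le d\log2+\log^+(\nu/N)$ is tame. It remains to treat the $j$th factor for a fixed $j$. Define, with $\min\emptyset=\infty$,
\[
t_v(x)=\frac{\beta}{b_j}\min\{|x_j-X_{uj}|:\ u<v,\ X_u\sim x\}.
\]
The function $\psi(y)=\log^+\{b_j/(K\beta y)\}$ is convex and nonincreasing. A window contains at least $m/2$ gaps, so Jensen's inequality gives
\[
\Big(\log\frac{2mb_j}{\beta|I_{vj}|}-\log4K\Big)^+=\psi\Big(\frac{2|I_{vj}|}m\Big)\le\frac2m\sum_{\text{gaps }J\subset I_{vj}}\psi(|J|).
\]
Each gap is counted for at most $4m$ values of $v$. Charge each gap to the endpoint with the larger sample index; no observation is charged more than twice. This yields
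\begin{equation}\label{eq:charge}
\sum_v\Big(\log\frac{2mb_j}{\beta|I_{vj}|}-\log4K\Big)^+\le16\sum_{v=1}^n\log^+\frac1{Kt_v(X_v)} .
\end{equation}
The right side depends on the grid only through $b$.

Fix $b\in\mathcal D_n$. The set $\{t_v\le y\}$ is a union of fewer than $n$ boxes. Since the marginals of $\pi$ are bounded by $1$, its $\pi$-measure is at most $n\,2^d(yb_j/\beta)\prod_{i\ne j}b_i=2^dy$. Consequently
\[
\int\min(f,\sqrt K\pi)\max\{1,(Kt_v)^{-1/2}\}\le1+\sqrt K\int_1^\infty\frac{2^d}{Ky^2}\,dy=1+\frac{2^d}{\sqrt K}.
\]
The function $t_v$ depends only on $X_1,\dots,X_{v-1}$. Successive conditioning gives $\E e^{\Lambda_{n,b}}\le1$, where
\[
\Lambda_{n,b}=\sum_{v=1}^n\Big\{\frac12\log^+\frac1{Kt_v(X_v)}-\log^+\frac{f(X_v)}{\sqrt K\pi(X_v)}-\frac{2^d}{\sqrt K}\Big\}.
\]
Put $\Lambda_n=\max_b\Lambda_{n,b}^+$. Then $\E e^{\Lambda_n}\le1+|\mathcal D_n|$, so $\Lambda_n/n\to0$ almost surely and in $L^1$. For all grids at once, \eqref{eq:charge} divided by $n$ is at most
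\[
32\Big\{\frac1n\sum_{v=1}^n\log^+\frac{f(X_v)}{\sqrt K\pi(X_v)}+\frac{2^d}{\sqrt K}+\frac{\Lambda_n}n\Big\}.
\]
By (A), this converges almost surely and in $L^1$ to a constant that is small for large $K$. Hence $\log\hat f_v$ is tame.

\paragraph{The bound for $q$.}
Fix an admissible grid, and let $C$ be the cell of $X$. Write $\log q=\log f+\log(q/f)$ and
\[
-\log q=\log\frac{\pi\prod_j\bar h_j}{P(C)}+\log\frac1\pi+\sum_{j:\,h_j\le1}\log\frac1{h_jf_{C,j}}+\sum_{j:\,h_j>1}\Big(\log\frac w{f_{C,j}}+\log\frac1w\Big).
\]
Evaluate these at $X$. The terms $\log f$, $\log(1/\pi)$ and $\log(1/w)$ are integrable and do not depend on the grid. Every other term $Z$ has $\E e^Z\le3^d$, by direct integration or by the last inequality in \eqref{eq:pi}. This proves the second bound of Lemma~\ref{lem:tails}. \qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
We have $H(f)+T=-\int f\log q$. By Lemma~\ref{lem:tails}, for admissible $\ell$,
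\[
|\hat H_{n,\ell}-H(f)-T|\le\eta_n+\eta+\Big|\frac1n\sum_{v=1}^n\tau_K(\log\hat f_v)-\int f\tau_K(\log q)\Big|.
\]
Apply Lemma~\ref{lem:bounded} and let $\eta\to0$. This proves the uniform statement, and with it convergence along $\ell(n)$, almost surely or in probability. The left side is at most $\eta_n+\eta+2K$, which is uniformly integrable. So convergence in probability implies convergence in $L^1$. \qed

\section{Proof of Proposition~\ref{prop:T}}\label{app:T}

(a) Take $\epsilon$ and $g$ as in Appendix~\ref{app:bounded}. If at most one side of a cell contains a break point, then $g$ depends on at most one coordinate in that cell, and $q^g=g$ almost everywhere in it. So $P\{q^g\ne g\}$ is at most the probability that some $X^{(j)}$ lies within $\delta$ of a break point. This is at most $\epsilon$ for small $\delta$. Also $P\{|g/f-1|>\epsilon\}\le\epsilon$. By \eqref{eq:qg},
\[
T\le c(1+K)\epsilon+\int f(|\log f|-K)^++\int f(|\log q|-K)^+ .
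\]
Choose $K$ large using Lemma~\ref{lem:tails}, then $\epsilon$, then $\delta$.

(b) There are concentric cubes $Q\subset Q'$, with $Q'$ strictly larger, and $c_0>0$ such that $f\ge c_0$ and $|\partial_{ij}\log f|\ge c_0$ on $Q'$. Choose $t>0$, depending only on the cubes and $\delta$, so small that the following holds whenever $h_i,h_j\ge\delta$. For at least half of the points $x\in Q$, in Lebesgue measure, the four points $x$, $x+te_i$, $x+te_j$, $x+te_i+te_j$ lie in $Q'$ and in a single cell.

On a cell, $\log q$ is a sum of functions of one coordinate, so its mixed second difference over these four points vanishes. That of $\log f$ has modulus at least $c_0t^2$. Hence $|\log(f/q)|\ge c_0t^2/4$ on a subset of $Q'$ of measure at least $|Q|/8$. This gives $\int|f-q|\ge c_0(1-e^{-c_0t^2/4})|Q|/8$. Pinsker's inequality $T\ge\frac12(\int|f-q|)^2$ finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

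Let $\sigma_n$ be the fraction of skipped observations. Doubling the data doubles every window and leaves cell counts and indices unchanged. Hence
\[
\hat H'_{n,\ell(n)}=\hat H_{n,\ell(n)}+(1-\sigma_n)\,d\log2 .
\]
If $\nu\to\infty$, then $\sigma_n\to0$ by \eqref{eq:small}, so (ii) implies (i) by Theorem~\ref{thm:main}. Conversely, (i) implies $\sigma_n\to0$. We show that this forces $\nu\to\infty$; Theorem~\ref{thm:main} then gives $T\to0$. It suffices to find, for each integer $\lambda\ge1$, a constant $c_\lambda>0$ such that almost surely, for large $n$, every grid with $\nu\le\lambda$ has at least $c_\lambda n$ cells containing exactly one observation.

Fix $b\in\mathcal D_n$ with $\beta\le2^d\lambda$. For large $n$, the set $J=\{i:b_i<1\}$ is nonempty. The function $\theta(x)=\Prob\{X\sim x\}$ depends only on the coordinates in $J$, and its integral over $\R^J$ is $2^{|J|}\beta/n\le4^d\lambda/n$. So $\{\theta>K/n\}$ has Lebesgue measure at most $4^d\lambda/K$ in $\R^J$. The finitely many marginal laws of $X$ are absolutely continuous. We can therefore choose $K$, independent of $n$ and $b$, with $\Prob\{\theta(X)>K/n\}\le1/2$.

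Let $Z_b$ count the observations that are not related by $\sim$ to any other. Then $\E Z_b\ge\frac n2(1-K/n)^{n-1}\ge ne^{-K}/3$ for large $n$. A point $x$ is related to at most $2^d$ mutually unrelated points, because two points related to $x$ and lying in the same orthant about $x$ are related to each other. So changing one observation changes $Z_b$ by at most $2^d+1$. McDiarmid's inequality \citep[Theorem~9.2]{DGL} gives
\[
\Prob\{Z_b\le\E Z_b-t\}\le\exp\{-2t^2/(n(2^d+1)^2)\}.
\]
By a union bound over $b$ and Borel--Cantelli, eventually $Z_b\ge ne^{-K}/4$ for all such $b$. For a grid with $\nu\le\lambda$, take $b$ from \eqref{eq:dyadic}. Every observation counted by $Z_b$ is then alone in its cell, as required.

The last assertion of the theorem follows from Proposition~\ref{prop:T}. \qed

\section{Proof of Proposition~\ref{prop:vasicek}}\label{app:vasicek}

The first assertion is Theorem~\ref{thm:main}, since $T=0$ and $\nu\to\infty$.

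Suppose $\E\log^2(1+|X|)=\infty$. For $d=1$ the first factor in \eqref{eq:factor} is absent. The argument following \eqref{eq:factor} then works with $\pi\equiv1$ and uses only $\E\log^+f(X)<\infty$. So $n^{-1}\sum_v\log^+\hat f_v$ is almost surely bounded. The largest gap has length at least $R_{n,1}/n$ and lies in at least $m$ windows of the rank rule. Hence
\[
V_n\ge\frac mn\log^+\frac{R_{n,1}}{2m}-O(1)\quad\text{almost surely}.
\]
For every $K$ we have $\sum_n\Prob\{\log^2(1+|X_n|)>Kn\}=\infty$. The second Borel--Cantelli lemma gives $\limsup_nn^{-1/2}\log R_{n,1}=\infty$, and $m\sim\sqrt n$. \qed

\section{Proof of Lemma~\ref{lem:cell}}\label{app:cell}

Let $u_i=\int_0^{x_i}g$ and $\delta_i=u_i-u_{i-1}$, so that $\delta_i=0$ unless $2\le i\le N$. Write $[i]=\max(1,\min(i,N))$. For $2\le i\le N$ we may represent $\delta_i=E_i/\Gamma$, where $\Gamma$ is a sum of $N$ or $N+1$ independent standard exponential variables that include $E_2,\dots,E_N$. We have $e^{-\varepsilon}\le g\le e^\varepsilon$. For $N$ in a bounded range, $|D|\le c(1+\varepsilon+\sum_{i=2}^N|\log\delta_i|)$ and the claim follows. So assume that $N$ is large.

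Write $\cO(t)$ for a random variable whose $L^p$ norm is at most $c_pe^{c_p\varepsilon}t$ for every fixed $p$ and all $N\ge N_p$, uniformly in the indices. Such bounds multiply, by H\"older's inequality. The exponential representation gives $N/\Gamma=1+\cO(N^{-1/2})$. If $U$ is a sum of $k$ distinct nonzero spacings, it also gives
\[
NU=k+\cO(\sqrt k),\qquad\text{and}\qquad 1/(NU)=\cO(1/k)\ \text{ when }k\ge m-1 .
\]
Recall that $m=\sqrt N+O(1)$, and put $\Delta_k=x_{k+m}-x_{k-m}$ for $0\le k\le N$.

\paragraph{The rank rule.}
Replacing $g(x_r)\Delta_r$ by $u_{r+m}-u_{r-m}$ changes $D$ by at most $\varepsilon\sum_r\Delta_r\le2m\varepsilon$. Put $w_r=[r+m]-[r-m]\in[m,2m]$ and $e_r=N(u_{r+m}-u_{r-m})/w_r-1=\cO(m^{-1/2})$. After the replacement, the sum is
\[
\sum_r\log\frac{w_r}{2m}+\sum_r\log(1+e_r)=-2m(1-\log2)+\sum_re_r-\frac12\sum_re_r^2+\cO(N^{1/4}).
\]
Here we used $\int_0^1\log\frac{1+t}2\,dt=\log2-1$ and $|\log(1+e)-e+e^2/2|\le|e|^3\{1+(1+e)^{-1}\}$.

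Next, $\sum_re_r=\sum_{i=2}^N\omega_i(N\delta_i-1)$ with deterministic weights $\omega_i\in[0,2]$, all but $O(m)$ of which equal $1$. We have $\sum_{i=2}^N(N\delta_i-1)=N(u_N-u_1)-(N-1)=\cO(1)$ and $N\delta_i=E_i+\cO(N^{-1/2})$. Hence $\sum_re_r=\cO(\sqrt m)$.

Finally, $e_r=e_r'+\cO(N^{-1/2})$, where $e_r'$ is the average of $E_i-1$ over the gaps of the window. So $\sum_re_r^2=\sum_re_r'^2+\cO(N^{1/4})$. The last sum has mean $\sum_r1/w_r=N/(2m)+O(1)$. Its variance is $O(N/m)$, because each term has variance $O(m^{-2})$ and terms at least $2m$ apart are independent. Altogether,
\begin{equation}\label{eq:rank}
D^{\rm rank}=-\Big(\frac94-2\log2\Big)\sqrt N+\cO(N^{1/4}+\varepsilon N^{1/2}).
\end{equation}

\paragraph{The sub-grid rule.}
Let $n_k=\#\{r:x_r\le\xi_k\}$. The index $a$ is at least $k$ for $N-n_k$ observations, while the rank is at least $k$ for $N-k+1$ of them. Summation by parts gives
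\begin{equation}\label{eq:parts}
D^{\rm sub}-D^{\rm rank}=\sum_{k=1}^Ns_k\log\frac{\Delta_k}{\Delta_{k-1}},\qquad s_k=k-1-n_k .
\end{equation}

\emph{Size of $s_k$.} Let $i$ range over $k-m,\dots,k+m-1$, and let $\bar k$ be the average of $[i]$. The corresponding $x_i$ span a length $S_k=x_{k+m-1}-x_{k-m}=\cO(m/N)$. By the Lipschitz condition, $\max_i|Ng(x_k)(x_i-x_k)-N(u_i-u_k)|=\cO(m^2/N)=\cO(1)$. Doob's inequality for the partial sums of $E_i-1$ then gives
\[
Z_k:=\max_i\big|Ng(x_k)(x_i-x_k)-([i]-k)\big|=\cO(\sqrt m).
\]
Averaging over $i$, we see that $Ng(x_k)(x_i-\xi_k)$ is within $2Z_k$ of $[i]-\bar k$. Since $x_{k-m}\le\xi_k<x_{k+m-1}$, this applies to $i=n_k$ and $i=n_k+1$, and yields $|n_k-\bar k|\le2Z_k+1$. Computing $\bar k$, we obtain
\begin{equation}\label{eq:sk}
s_k=\cO(\sqrt m)+
\begin{cases}
-(m-k)^2/(4m),&k\le m+1,\\
0,&m+1<k\le N-m,\\
(m-k')^2/(4m),&k=N-k',\ 0\le k'<m.
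\end{cases}
\end{equation}

\emph{Linearization.} We have $\Delta_k=S_k+(x_{k+m}-x_{k+m-1})$ and $\Delta_{k-1}=S_k+(x_{k-m}-x_{k-m-1})$. Each added gap is $\cO(1/m)$ relative to $S_k$, and $g$ varies by a factor $1+\cO(m/N)$ over the two windows. With $U_k=u_{k+m-1}-u_{k-m}$, it follows that
\[
\log\frac{\Delta_k}{\Delta_{k-1}}=\frac{\delta_{k+m}-\delta_{k-m}}{U_k}+\cO(m^{-2}).
\]
Put $t_k=s_k/(NU_k)$. By \eqref{eq:sk}, $\sum_k|s_k|=\cO(N\sqrt m)$, so \eqref{eq:parts} becomes
\begin{equation}\label{eq:two}
D^{\rm sub}-D^{\rm rank}=\sum_{k\le N-m}t_kN\delta_{k+m}-\sum_{k\ge m+2}t_kN\delta_{k-m}+\cO(N^{1/4}).
\end{equation}

\emph{Cancellation.} The variable $t_k$ is a function of $u_{k-m},\dots,u_{k+m-1}$. It is $\cO(m^{-1/2})$ in the middle case of \eqref{eq:sk} and $\cO(1)$ in the other two. By exchangeability of the spacings, $\E[N\delta_i\mid u_1,\dots,u_{i-1}]$ is $N$ times the average of the nonzero spacings of $[u_{i-1},1]$. It is therefore $1+\cO((N-i+1)^{-1/2})$. Split $\sum_{k\le N-m}t_k(N\delta_{k+m}-1)$ into a martingale and the sum of the conditional means. The martingale has $L^2$ norm at most $ce^{c\varepsilon}(N/m+m)^{1/2}$. The conditional means add up to $\cO(m^{-1/2}N^{1/2}+mN^{-1/2})$.

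So replacing $N\delta_{k+m}$ by $1$ in \eqref{eq:two} costs at most $ce^{c\varepsilon}N^{1/4}$ in $L^1$. The same holds for $N\delta_{k-m}$, by running the martingale from right to left and using $\E[N\delta_i\mid u_i,\dots,u_N]=1+\cO(i^{-1/2})$. After these replacements the middle terms cancel. At the two ends, $NU_k$ equals $m+k+\cO(\sqrt m)$ and $m+k'+\cO(\sqrt m)$ respectively. What remains is
\[
\sum_{k\le m+1}t_k-\sum_{k>N-m}t_k=-2m\int_0^1\frac{(1-t)^2}{4(1+t)}\,dt+\cO(\sqrt m)=-\Big(2\log2-\frac54\Big)\sqrt N+\cO(N^{1/4}).
\]
Adding \eqref{eq:rank} gives the claim with $\kappa=1$. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

By passing to subsequences, we may assume that $h_*\to0$ and $\nu\to\infty$ almost surely. Then eventually all $\ell_j\ge2$, and every cell has volume $|C|=\nu/n$. Let $\Omega_n$ be the bounding box of the sample. Almost surely, $\Omega_n$ eventually contains any given interior point of $\Omega$. By Borel--Cantelli, it also lies in a ball of radius $O(\log n)$, and $1-P(\Omega_n)=O(n^{-1}\log n)$. Sums over $C$ run over the cells of $\Omega_n$.

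\paragraph{Conditioning on the grid.}
Condition on the $2d$ extreme coordinate values and on which observation attains each. The grid is then fixed, and the joint density factorizes, so the observations remain independent. The $n'\ge n-2d$ \emph{ordinary} ones have density $f/P(\Omega_n)$ on $\Omega_n$. Each \emph{extreme} one has density proportional to $f$ on the face of $\Omega_n$ where it lies. Except for the central limit theorem, the estimates below are conditional. They hold unconditionally in probability by bounded convergence.

The number $N'_C$ of ordinary observations in $C$ is binomial with mean $\mu_C=n'P(C)/P(\Omega_n)$. Let $z_C$ be the centre of $C$. By (S), $\|\nabla\log f(x)\|\le c(1+\|x\|)$. So, for a suitable constant $c_0$, the number $\varepsilon_C=c_0h_*(1+\|z_C\|)$ bounds the oscillation of $\log f$ on $C$. It also bounds the Lipschitz constant of $\log f_{C,j}$ after the side of the cell is rescaled to $[0,1]$. Since $\mu_C\le c\nu e^{-c_2\|z_C\|}$ and $1/n=|C|/\nu$, for any fixed $c$ we have
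\begin{equation}\label{eq:sums}
\frac1n\sum_C\mu_C^{\,p}\,(1+\|z_C\|)\,e^{c\varepsilon_C}=O(\nu^{p-1}),\qquad p\in\{\tfrac14,\tfrac12\}.
\end{equation}
Also $\max_Ce^{c\varepsilon_C}=n^{o(1)}$.

The definitions give the identity
\begin{equation}\label{eq:decomp}
\hat H_{n,\ell}=-\frac1n\sum_v\log f(X_v)+\frac1n\sum_v\log\frac fq(X_v)-\frac1n\sum_CN_C\log\frac{N_C}{nP(C)}+\frac1n\sum_CD_C,
\end{equation}
where
\[
D_C=\sum_{X_v\in C}\log\frac{N_C\prod_jf_{C,j}(X_{vj})}{n\hat f_v}.
\]
The first term of \eqref{eq:decomp} is $H(f)+O_P(n^{-1/2})$ by the central limit theorem, and $n^{-1/2}=o(\nu^{-1/2})$.

\paragraph{The second term.}
This term vanishes for $d=1$, so let $d\ge2$. Parametrize $C$ by $x_j=z_{C,j}+h_jy_j$ with $y\in[-\frac12,\frac12]^d$, and put $F(y)=\log f(x)$. Telescoping in the coordinates gives
\[
\rho(y):=F(y)-\sum_jF(y_je_j)+(d-1)F(0)=\sum_{i<j}h_ih_jy_iy_j\,\theta_{ij}(y),
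\]
where $\theta_{ij}(y)$ is an average of values of $\partial_{ij}\log f$ in $C$. In particular, $\rho=O(s)$ uniformly over the cells.

Let $\Pi$ be the product probability measure with density proportional to $\exp\sum_jF(y_je_j)$. Relative to $\Pi$, the law of $y$ given $X\in C$ has density $1+\rho-\E_\Pi\rho+O(s^2)$. Its $j$th marginal has density $1+\E_\Pi[\rho\mid y_j]-\E_\Pi\rho+O(s^2)$. Hence, on $C$,
\[
\zeta:=\log\frac fq=\rho^\perp+O(s^2),\qquad \rho^\perp=\rho-\E_\Pi\rho-\sum_j\big(\E_\Pi[\rho\mid y_j]-\E_\Pi\rho\big).
\]
Since $\E[e^{-\zeta(X)}\mid X\in C]=1$, we get
\[
\E[\zeta(X)\mid X\in C]=\E[\zeta(X)+e^{-\zeta(X)}-1\mid X\in C]=\tfrac12\E_\Pi(\rho^\perp)^2+O(s^3).
\]
Let $C$ shrink to an interior point $x$ of $\Omega$. The density of $\Pi$ tends uniformly to $1$, and $\theta_{ij}\to\partial_{ij}\log f(x)$ uniformly. Under the uniform law, the functions $y_iy_j$, $i<j$, are orthogonal to each other and to all functions of one coordinate, and have second moment $1/144$. So the last display equals $\frac1{288}\sum_{i<j}h_i^2h_j^2(\partial_{ij}\log f(x))^2+o(s^2)$. It is also $O(s^2)$ uniformly in $C$. Dominated convergence, and Chebyshev's inequality with $\zeta=O(s)$, give
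\[
\frac1n\sum_v\zeta(X_v)=\frac1{288}\sum_{i<j}h_i^2h_j^2\,\E[(\partial_{ij}\log f(X))^2]+o(s^2)+O_P(n^{-1/2}).
\]

\paragraph{The third term.}
On $\Omega_n$ we have $|\log f|=O(\log^2n)$, so $|\log(nP(C))|=O(\log^2n)$. Removing the extreme observations and replacing $nP(C)$ by $\mu_C$ therefore gives
\[
\sum_CN_C\log\frac{N_C}{nP(C)}=\sum_CN'_C\log\frac{N'_C}{\mu_C}+O(\log^2n).
\]
The sum on the right is nonnegative. By size-biasing the binomial law and Jensen's inequality,
\[
\E[N_C'\log(N_C'/\mu_C)]\le\mu_C\log(1+1/\mu_C)\le\mu_C^{1/4}.
\]
By \eqref{eq:sums}, the third term is $O_P(\nu^{-3/4})$.

\paragraph{The fourth term.}
Condition also on the cell of every observation. The $j$th coordinate of an ordinary observation in $C$ has density $f_{C,j}$. That of an extreme observation is either fixed at an endpoint or has a density at most $e^{2\varepsilon_C}f_{C,j}$. At most one is fixed, because $\ell_j\ge2$. If $N_C\ge3$, then $D_C$ is a sum of $d$ statistics of the form in Lemma~\ref{lem:cell}, and the lemma applies to each at the cost of a factor $e^{4d\varepsilon_C}$.

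If $N_C\le2$, a skipped observation contributes at most $\log(2\nu)+d\varepsilon_C$ to $|D_C|$. Any other contributes at most $ce^{c\varepsilon_C}$ in mean, because $\log|t|$ is locally integrable. So for every cell the conditional mean of $|D_C+\kappa d\sqrt{N_C}|$ is at most
\[
ce^{c\varepsilon_C}\big(N_C^{1/4}\log\nu+\varepsilon_CN_C^{1/2}\big).
\]
Replacing $N_C$ by $N_C'$ changes the sum of these bounds by $n^{o(1)}$. Jensen's inequality and \eqref{eq:sums} now give
\[
\frac1n\sum_CD_C=-\frac{\kappa d}n\sum_C\sqrt{N_C}+O_P\big(\nu^{-3/4}\log\nu+h_*\nu^{-1/2}\big).
\]
Inserting the four estimates in \eqref{eq:decomp} proves the assertion about $\tilde H_n$.

Finally, $\E|\sqrt{N_C'}-\sqrt{\mu_C}|\le\min(1,2\sqrt{\mu_C})\le2\mu_C^{1/4}$. By \eqref{eq:sums} and dominated convergence,
\[
\frac1n\sum_C\sqrt{N_C}=\frac{1+o(1)}{\sqrt\nu}\sum_C|C|\sqrt{\frac{P(C)}{|C|}}+O_P(\nu^{-3/4})=\frac{\int\sqrt f+o_P(1)}{\sqrt\nu}.
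\]
This proves the expansion of $\hat H_{n,\ell(n)}$. \qed

\begin{thebibliography}{99}

\bibitem[Barron(1985)]{Barron}
A.~R. Barron. \emph{Logically Smooth Density Estimation}. PhD thesis, Stanford University, 1985.

\bibitem[Beirlant and van Zuijlen(1985)]{BvZ}
J.~Beirlant and M.~C.~A. van Zuijlen. The empirical distribution function and strong laws for functions of order statistics of uniform spacings. \emph{Journal of Multivariate Analysis}, 16:300--317, 1985.

\bibitem[Berrett et~al.(2019)]{BSY}
T.~B. Berrett, R.~J. Samworth and M.~Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Annals of Statistics}, 47:288--318, 2019.

\bibitem[Bouzebda and Elhattab(2011)]{BE}
S.~Bouzebda and I.~Elhattab. Uniform-in-bandwidth consistency for kernel-type estimators of Shannon's entropy. \emph{Electronic Journal of Statistics}, 5:440--459, 2011.

\bibitem[Devroye and Gy\"orfi(2021)]{DG}
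L.~Devroye and L.~Gy\"orfi. On the consistency of the Kozachenko--Leonenko entropy estimate. arXiv:2102.12952, 2021.

\bibitem[Devroye et~al.(1996)]{DGL}
L.~Devroye, L.~Gy\"orfi and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Ekstr\"om(1999)]{Ekstrom}
M.~Ekstr\"om. Strong limit theorems for sums of logarithms of high order spacings. \emph{Statistics}, 33:153--169, 1999.

\bibitem[Gy\"orfi and van der Meulen(1987)]{GvdM}
L.~Gy\"orfi and E.~C. van der Meulen. Density-free convergence properties of various estimators of entropy. \emph{Computational Statistics and Data Analysis}, 5:425--436, 1987.

\bibitem[Han et~al.(2020)]{HJWW}
Y.~Han, J.~Jiao, T.~Weissman and Y.~Wu. Optimal rates of entropy estimation over Lipschitz balls. \emph{Annals of Statistics}, 48:3228--3250, 2020.

\bibitem[Ho et~al.(2025)]{HPO}
J.~Ho, S.~Park and S.~Oh. Nonparametric estimation of joint entropy via partitioned sample-spacing. arXiv:2511.13602, 2025.

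\bibitem[Lugosi and Nobel(1996)]{LN}
G.~Lugosi and A.~Nobel. Consistency of data-driven histogram methods for density estimation and classification. \emph{Annals of Statistics}, 24:687--706, 1996.

\bibitem[van Es(1992)]{vanEs}
B.~van Es. Estimating functionals related to a density by a class of statistics based on spacings. \emph{Scandinavian Journal of Statistics}, 19:61--72, 1992.

\bibitem[Vasicek(1976)]{Vasicek}
O.~Vasicek. A test for normality based on sample entropy. \emph{Journal of the Royal Statistical Society, Series B}, 38:54--59, 1976.

\bibitem[Wieczorkowski and Grzegorzewski(1999)]{WG}
R.~Wieczorkowski and P.~Grzegorzewski. Entropy estimators: improvements and comparisons. \emph{Communications in Statistics: Simulation and Computation}, 28:541--567, 1999.

\end{thebibliography}

\end{document}
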